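# A direct proof of bias and variance bounds for maximum likelihood estimation in a piecewise-constant model of two-photon calcium imaging

Claude

*Autonomous unpublished manuscript*

**Abstract** Rupasinghe and colleagues bounded the conditional bias and variance of the maximum likelihood estimators of stimulus kernels and noise covariances in a model of two-photon calcium imaging. Their model has a scalar stimulus, white observation noise of variance $\sigma_w^2$, and latent drives that are constant on windows of $W$ frames. We give a short proof of their theorem, with the same hypothesis and leading constants. Two elementary lemmas place the exact maximizer close to the oracle estimator, and all four bounds follow from this one comparison. With the numbers of windows, trials and neurons and the other parameters held fixed, our remainder is $\mathcal O(1/W)$, uniformly as $\sigma_w\to0$. It is zero when $W$ is large and $\sigma_w\le W^{1/2-\epsilon}$, where $\epsilon$ is the exponent in the theorem.

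## Introduction

Two-photon imaging records a filtered and noisy version of spiking activity, which is in turn a random function of a latent drive. An oracle that saw the drive could estimate the stimulus kernels and the noise covariance by least squares. Theorem 1 of *Rupasinghe et al., 2021* states that maximum likelihood (ML) estimation from the fluorescence performs almost as well when the drive varies slowly.

The only proof we know is in Appendix 2 of that paper. It applies two successive Laplace expansions to replace the ML estimators by plug-in estimators. It then establishes a piecewise bound for a truncated logit and carries out a separate moment calculation for each of four inequalities. Related likelihood theory for mixed models with directly observed responses also relies on Laplace expansions (*Jiang et al., 2022*; *Gao et al., 2026*). So does the comparison of marginal estimates with moments of likelihood modes in *Cui and Xu, 2026*.

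Here, we work with the exact likelihood, in two steps. (1) The data depend on the drive only through the spike counts, which take polynomially many values in $W$. Summing over these values bounds the likelihood of all drives at once. (2) At an ML estimate, the prior and the posterior of the drive have the same second moment. This turns the likelihood bound into a bound on the distance from the ML estimate to the oracle estimate.

Several ingredients are borrowed. The first step uses the method of types (*Csiszár, 1998*), in the manner of the envelope of *Shtarkov, 1987*. We control the fitted posterior by combining a uniform likelihood bound with maximality of the marginal likelihood, as in *Petrone et al., 2014* (Proposition 2.2 of the arXiv version). The stationarity equations are the EM fixed-point equations (*Dempster et al., 1977*). These equations, the oracle benchmark and the window statistic $\tilde n$ below all appear in *Rupasinghe et al., 2021*. We use none of that paper's lemmas.

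## Results

### Setting and assumptions

We observe $N$ neurons over $L$ trials of $T=KW$ frames each. The model, written out in Materials and methods, has a calcium decay factor $\alpha$, a baseline $\mu_x$, stimulus kernels $d=(d_1,\dots,d_N)^\top$ and a noise covariance $\Sigma_x$. We adopt the assumptions of *Rupasinghe et al., 2021*.

**Assumption (1).** The stimulus is scalar and the observation noise has covariance $\sigma_w^2I$.

**Assumption (2).** No prior is placed on the unknown parameter $\theta=(d,\Sigma_x)$.

**Assumption (3).** The stimulus and the latent drive are constant on each of $K$ consecutive windows of $W$ frames. The stimulus values are $s_1,\dots,s_K$.

The ML estimator $(\hat d,\hat\Sigma_x)$ is any measurable function of the data that maximizes the likelihood whenever a maximum exists. Elsewhere it may take any finite value.

Only $W$ and $\sigma_w$ vary below. Constants may depend on all the other quantities, including $K$, $L$ and $N$.

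### Bias and variance of the maximum likelihood estimators

**Theorem 1 (Performance Bounds).** *Fix $q>1/64$, $0<\epsilon<1/2$ and $0<\eta\le1/2$. Put*

$$\sigma_m^2:=\max_i(\Sigma_x)_{ii}>0,\qquad \sigma_s^2:=\frac1K\sum_ks_k^2>0,\qquad \mu_*:=\|\mu_x\|_\infty+\max_{k,j}|s_kd_j|,$$

*and call $W$ admissible if*

$$\log W\ge\max\left\{\frac{\log(8KLN/\eta)}{q},\ \frac{32\sigma_m^2q}{\epsilon^2},\ \frac{2\log(64q)}{1-2\epsilon},\ \frac{\max\{6.25,4\mu_*^2\}}{8q\sigma_m^2},\ \log2\right\}.\tag{1}$$

*Under Assumptions (1–3), for every $\sigma_w>0$ and every admissible $W$ there is an event $\mathscr A_W$ with $\mathbb P(\mathscr A_W)\ge1-\eta$ such that, for all $i,j$,*

$$
\begin{aligned}
\big|\mathrm{bias}_{\mathscr A_W}(\hat d_j)\big|&\le\frac{C_1(2\kappa+1)}{\sqrt{W^{1-2\epsilon}}}+\tau,\\
\sqrt{\mathrm{Var}_{\mathscr A_W}(\hat d_j)}&\le\sqrt{\frac{(\Sigma_x)_{jj}}{KL\sigma_s^2(1-\eta)}}+\frac{C_2(2\kappa+1)}{\sqrt{W^{1-2\epsilon}}}+\tau,\\
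\big|\mathrm{bias}_{\mathscr A_W}((\hat\Sigma_x)_{ij})\big|&\le\frac{|(\Sigma_x)_{ij}|}{KL(1-\eta)}+\sqrt{\frac{\log W}{W^{1-2\epsilon}}}\,C_3(14\kappa+3)+\tau,\\
\sqrt{\mathrm{Var}_{\mathscr A_W}((\hat\Sigma_x)_{ij})}&\le\sqrt{\frac{(KL-1)\big((\Sigma_x)_{ij}^2+(\Sigma_x)_{ii}(\Sigma_x)_{jj}\big)}{K^2L^2(1-\eta)}}+\sqrt{\frac{\log W}{W^{1-2\epsilon}}}\,C_4(2\kappa+1)+\tau.
\end{aligned}\tag{2}
$$

*Here bias and variance are conditional on $\mathscr A_W$, $\kappa:=\sigma_w\sqrt{1+\alpha^2}$,*

$$C_1=\frac{16}{\sigma_s},\qquad C_2=\frac{8\sqrt2}{\sigma_s},\qquad C_3=64\sigma_m\sqrt{2q},\qquad C_4=384\sigma_m\sqrt q,$$

*and $0\le\tau\le C/W$, with $C$ independent of $W$ but possibly depending on $\sigma_w$. Moreover, there are constants $W_0$ and $\sigma_0>0$, independent of $W$ and $\sigma_w$, such that:*

*(a) $\tau=0$ whenever $W\ge W_0$ and $\sigma_w\le W^{1/2-\epsilon}$;*

*(b) a single $C$ serves for all $\sigma_w\le\sigma_0$ and all admissible $W$.*

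*In cases (a) and (b), the likelihood attains its maximum everywhere on $\mathscr A_W$.*

*Proof.* See Appendix 1. ∎

#### Remark 1: Relation to the original statement

The hypothesis, the leading terms and $C_1,\dots,C_4$ are those of *Rupasinghe et al., 2021*. Their remainders are bounded terms of order $\sigma_w^2$ or $1/W$, with $1/W^{1-2\epsilon}$ in place of $1/W$ for the covariance. The implied constants are unspecified, and come from expansions as $\sigma_w\to0$ and $W\to\infty$. Our $\tau$ is a term of this kind, so Theorem 1 implies their statement, and no $\sigma_w^2$ term is needed. Both statements assert the existence of a suitable event. Ours differs from the event used in their appendix.

#### Remark 2: Existence of the maximizer

A maximum cannot be guaranteed for all $\sigma_w$ at a fixed $W$. Take $K=L=N=1$ and $\alpha=0$, and write the observation noise as $\sigma_wg_t$. The likelihood of a spiking probability $p$ is proportional to $\prod_t(1+pc_t)$, where

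$$c_t=e^{(2y_t-1)/(2\sigma_w^2)}-1=g_t/\sigma_w+\mathcal O(\sigma_w^{-2}).$$

Its logarithmic derivative is $\sum_tg_t/\sigma_w+\mathcal O(\sigma_w^{-2})$, uniformly on $[0,1]$. So with probability tending to one as $\sigma_w\to\infty$, this likelihood is strictly monotone and no finite parameter is a maximizer. This is why the estimator needs a default value.

## Discussion

The proof compares the ML estimator with the oracle outcome by outcome, so bias and variance need no separate error analyses. The comparison (*Equation 10*) is explicit, and holds for all $K$, $L$, $N$ and admissible $W$ that satisfy *Equation 9*. It also allows the true and the estimated covariances to be singular.

We do not claim that $C$, $W_0$ or $\sigma_0$ are uniform in $K$, $L$ and $N$. For $W<W_0$, the remainder comes from a boundedness argument and is not explicit. Like the original, the theorem concerns exact ML estimation and not its variational approximation.

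## Materials and methods

### Forward model

Index the $M:=KL$ window–trial pairs by $m$, and let $s_m$ be the stimulus in window $m$, so that $\sum_ms_m^2=M\sigma_s^2$. With $\phi(a):=e^a/(1+e^a)$, and with frame $t$ of trial $l$ lying in window $m$, the model is

$$x_m\sim\mathcal N(\mu_x+s_md,\Sigma_x),\qquad n^{(j)}_{t,l}\sim\mathrm{Bernoulli}\big(\phi(x_m^{(j)})\big),\qquad z_{t,l}=\alpha z_{t-1,l}+n_{t,l},\qquad y_{t,l}=z_{t,l}+w_{t,l}.\tag{3}$$

The $x_m$ are independent, and the spikes are independent given $x$. The $w_{t,l}$ are i.i.d. $\mathcal N(0,\sigma_w^2I)$ and independent of $(x,n)$. The constants $0\le\alpha<1$, $\mu_x$ and $\sigma_w$ are known, and $z_{0,l}=y_{0,l}=0$. As in the original proof, the observation gain is the identity.

A candidate parameter $\vartheta$ is a pair consisting of a vector and a positive semidefinite matrix. If $\pi_\vartheta$ is the corresponding law of the drive, the likelihood is

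$$p(y|\vartheta)=\int p(y|x')\,\pi_\vartheta(dx').$$

The function $x'\mapsto p(y|x')$ is positive, continuous and bounded, since it is a finite mixture of Gaussian densities with continuous weights.

We view $x$ as a vector of dimension $D:=MN$ and apply $\phi$ entrywise. We write $|\cdot|$ for the Euclidean norm and set $\|\cdot\|:=|\cdot|/\sqrt M$. The norm $\|\cdot\|_\infty$ is the largest absolute entry.

### The oracle estimator

With $u_m:=x_m-\mu_x$, the oracle estimates are

$$d^\circ:=\frac1{M\sigma_s^2}\sum_ms_mu_m,\qquad\Sigma^\circ:=\frac1M\sum_m(u_m-s_md^\circ)(u_m-s_md^\circ)^\top.$$

Rotate $\mathbb R^M$ so that $(s_m)$ lies along the first axis. This shows that $M\Sigma^\circ$ is a sum of $M-1$ independent matrices $gg^\top$ with $g\sim\mathcal N(0,\Sigma_x)$. Hence

$$
\begin{aligned}
\mathbb E\,d_j^\circ&=d_j,&\mathrm{Var}(d_j^\circ)&=\frac{(\Sigma_x)_{jj}}{M\sigma_s^2},\\
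\mathbb E\,\Sigma^\circ_{ij}&=\Big(1-\frac1M\Big)(\Sigma_x)_{ij},&\mathrm{Var}(\Sigma^\circ_{ij})&=\frac{M-1}{M^2}\big((\Sigma_x)_{ij}^2+(\Sigma_x)_{ii}(\Sigma_x)_{jj}\big).
\end{aligned}\tag{4}
$$

## Appendix 1

### Proof of Theorem 1

Let $W$ be admissible and put $B:=\frac\epsilon2\log W$, so that $e^B=W^{\epsilon/2}$. The second and fourth conditions in *Equation 1* give

$$B^2\ge8q\sigma_m^2\log W\ge\max\{6.25,4\mu_*^2\}.$$

Thus $B\ge2.5$, $\log W>10$, and every entry of $x$ has mean at most $B/2$ in absolute value. The Gaussian tail bound gives

$$\mathbb P(\|x\|_\infty>B)\le2De^{-B^2/(8\sigma_m^2)}\le2DW^{-q}.\tag{5}$$

Let $\tilde n=\tilde n(y)\in\mathbb R^D$ collect the averages of $y^{(j)}_{t,l}-\alpha y^{(j)}_{t-1,l}$ over the windows, and let $\lambda:=W/(1+32\sigma_w^2)$.

**Lemma 1.** *There is a function $Q\ge0$ with $\int Q(y)\,dy\le W^{2D}$ such that, for all $y$ and $x'$,*

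$$p(y|x')\le Q(y)\,e^{-\lambda|\tilde n-\phi(x')|^2}.$$

*Proof of Lemma 1.* Let $b\in\{0,\frac1W,\dots,1\}^D$ be the vector of spike frequencies in the windows. Given $b$, the spike pattern is uniform among the patterns with these frequencies, whatever the drive. Therefore

$$p(y|x')=\sum_bp(y|b)\,\mathbb P(b|x').$$

A mean of $W$ independent Bernoulli($p$) variables equals $\beta$ with probability at most $e^{-2W(\beta-p)^2}$ (*Hoeffding, 1963*). So $\mathbb P(b|x')\le e^{-2W|b-\phi(x')|^2}$. Since

$$\lambda|\tilde n-\phi(x')|^2\le2\lambda|\tilde n-b|^2+2W|b-\phi(x')|^2,$$

the claimed inequality holds with

$$Q(y):=\sum_bp(y|b)\,e^{2\lambda|\tilde n-b|^2}.$$

Under $p(y|b)$, the vector $\tilde n-b$ consists of the window averages of $w_{t,l}-\alpha w_{t-1,l}$, where $w_{0,l}=0$. Differencing has operator norm at most $2$, and averaging has operator norm $W^{-1/2}$. Hence $\tilde n-b$ is a centered Gaussian whose covariance eigenvalues $\nu_i$ are at most $4\sigma_w^2/W$. Each term of $Q$ then integrates to $\prod_i(1-4\lambda\nu_i)^{-1/2}\le2^{D/2}$. There are $(W+1)^D$ terms, and $\sqrt2(W+1)\le W^2$. ∎

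The second lemma is deterministic.

**Lemma 2.** *Fix $x$ and $y$. Suppose that, for some $r\ge0$ and $0\le\rho\le1/4$,*

$$p(y|x')\le\rho\,p(y|\theta)\qquad\text{whenever }\|x'-x\|>r.\tag{6}$$

*Then the likelihood attains its maximum. With $\Delta:=2r+4\sqrt\rho\,\|u\|$, every maximizer satisfies*

$$|\hat d_j-d_j^\circ|\le\Delta/\sigma_s,\qquad|(\hat\Sigma_x)_{ij}-\Sigma_{ij}^\circ|\le\Delta(2\|u\|+\Delta).\tag{7}$$

*Proof of Lemma 2.* The likelihood is continuous in $\vartheta$, by bounded convergence. As $\vartheta\to\infty$, the largest second moment among the Gaussian coordinates of $\pi_\vartheta$ diverges, because $\sigma_s>0$. So the $\pi_\vartheta$-mass of the ball $\|x'-x\|\le r$ tends to zero. By *Equation 6*, $\limsup_{\vartheta\to\infty}p(y|\vartheta)\le\rho\,p(y|\theta)<p(y|\theta)$, and the maximum is attained.

Let $\hat\theta=(\hat d,\hat\Sigma_x)$ be a maximizer. Write $\hat{\mathbb E}$ for expectation over $x'\sim\pi_{\hat\theta}$. Write $\mathbb E'$ for expectation under the posterior, which has the bounded density $p(y|x')/p(y|\hat\theta)$ with respect to $\pi_{\hat\theta}$. Put $u'_m:=x'_m-\mu_x$ and $v_m:=u'_m-s_m\hat d$. We claim that

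$$\mathbb E'\sum_ms_mv_m=0,\qquad\mathbb E'\,\frac1M\sum_mv_mv_m^\top=\hat\Sigma_x.\tag{8}$$

Let $V$ be the range of $\hat\Sigma_x$; the claim is trivial if $V=\{0\}$. Otherwise, consider the parameters $(\hat d+a,S)$ with $a\in V$ and $S$ of range $V$. In this family the $v_m$ are independent nondegenerate $\mathcal N(s_ma,S)$ vectors in $V$, and $\hat\theta$ is an interior maximum. Since $p(y|\cdot)$ is bounded, we may differentiate under the integral. The Gaussian scores in $a$ and $S$ therefore have posterior mean zero, which is *Equation 8*.

*Equation 8* also holds with $\hat{\mathbb E}$ in place of $\mathbb E'$. Expanding $u'_m=v_m+s_m\hat d$ gives

$$\mathbb E'\|u'\|^2=\mathrm{tr}\,\hat\Sigma_x+\sigma_s^2|\hat d|^2=\hat{\mathbb E}\|u'\|^2.$$

Let $\delta^2:=\mathbb E'\|u'-u\|^2<\infty$. Because $p(y|\hat\theta)\ge p(y|\theta)$, the posterior density is at most $\rho$ outside the ball. Minkowski's inequality and the last display yield

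$$\delta\le r+\sqrt\rho\,\big(\hat{\mathbb E}\|u'-u\|^2\big)^{1/2}\le r+\sqrt\rho\,\Big(\big(\mathbb E'\|u'\|^2\big)^{1/2}+\|u\|\Big)\le r+\sqrt\rho\,(\delta+2\|u\|).$$

As $\sqrt\rho\le1/2$, we obtain $\delta\le\Delta$.

Finally, give the square-integrable $\mathbb R^M$-valued functions of $x'$ the inner product $\mathbb E'\frac1M\sum_mf_mg_m$. The constant vector $s=(s_m)$ has norm $\sigma_s$. By *Equation 8*, $\hat d_js$ is the orthogonal projection of $u'^{(j)}=(u_m'^{(j)})_m$ onto $s$, and $\hat\Sigma_x$ is the Gram matrix of the residuals. By definition, $d_j^\circ s$ and $\Sigma^\circ$ arise in the same way from the constant vectors $u^{(j)}$.

The vectors $u'^{(j)}$ and $u^{(j)}$ are within $\Delta$ of each other, and hence so are their projections and their residuals. The oracle residuals have norm at most $\|u\|$. *Equation 7* follows by the Cauchy–Schwarz inequality. ∎

### Bounding the distance to the oracle

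Suppose that

$$256D(1+32\sigma_w^2)\log W\le W^{1-\epsilon}.\tag{9}$$

With $h^2:=4D\log W/\lambda$, this says that $8he^B\le1$. Define

$$\mathscr A_W:=\Big\{\|x\|_\infty\le B,\quad Q(y)\le W^{2D+1}\min\{p(y|x),\,p(y|\theta)\}\Big\}.$$

Both $Q(y)/p(y|x)$ and $Q(y)/p(y|\theta)$ have expectation $\int Q\le W^{2D}$. By Markov's inequality and *Equation 5*,

$$\mathbb P(\mathscr A_W^c)\le2/W+2De^{-B^2/(8\sigma_m^2)}.$$

On $\mathscr A_W$, Lemma 1 at $x'=x$ gives $\lambda|\tilde n-\phi(x)|^2\le(2D+1)\log W$. For any $x'$ with $p(y|x')>p(y|\theta)/W$, it gives $\lambda|\tilde n-\phi(x')|^2\le(2D+2)\log W$. Both right-hand sides are at most $\lambda h^2$, so

$$|\phi(x')-\phi(x)|\le2h\le e^{-B}/4.$$

The entries of $\phi(x)$ are at least $e^{-B}/2$ away from $0$ and $1$. Those of $\phi(x')$ are therefore at least $e^{-B}/4$ away. On this range the derivative $1/p+1/(1-p)$ of $\phi^{-1}$ is at most $8e^B$, so $|x'-x|\le16he^B$. Thus *Equation 6* holds with $\rho=1/W$ and

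$$r:=\frac{16he^B}{\sqrt M}=32\sqrt{\frac{N(1+32\sigma_w^2)\log W}{W^{1-\epsilon}}}\le2.$$

Also $\|u\|\le2B\sqrt N$, so $4\sqrt\rho\,\|u\|\le8e^B\sqrt{N/W}\le r$ and $\Delta\le3r\le6$. Moreover $2\|u\|+\Delta\le2\sqrt N\log W$, because $B<\frac14\log W$ and $\log W>10$. By Lemma 2, the maximum is attained on $\mathscr A_W$, and there

$$|\hat d_j-d_j^\circ|\le3r/\sigma_s,\qquad|(\hat\Sigma_x)_{ij}-\Sigma^\circ_{ij}|\le6r\sqrt N\log W.\tag{10}$$

### Bounding the bias and variance

Let $\sigma_w\le W^{1/2-\epsilon}$. Then *Equation 9* holds as soon as $256\cdot33\,D\log W\le W^\epsilon$. Since $B^2$ is proportional to $\log^2W$, we also have $\mathbb P(\mathscr A_W^c)\le3/W\le\eta$ for large $W$. Both requirements are met for all $W\ge W_0$, with $W_0$ independent of $\sigma_w$.

Let $Z$ be an entry of the oracle estimate, with standard deviation $\sigma_Z$. Let $\hat Z$ be the matching ML entry, and $\gamma$ the matching bound in *Equation 10*. The variable $Z-\mathbb EZ$ has opposite integrals over $\mathscr A_W$ and its complement. By Cauchy–Schwarz, their absolute value is at most $\sigma_Z\sqrt{3/W}$. Using $\mathbb P(\mathscr A_W)\ge1-\eta\ge1/2$, we get

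$$\big|\mathbb E_{\mathscr A_W}\hat Z-\mathbb EZ\big|\le\gamma+2\sigma_Z\sqrt{3/W},\qquad
\sqrt{\mathrm{Var}_{\mathscr A_W}(\hat Z)}\le\sqrt{\mathbb E_{\mathscr A_W}(\hat Z-\mathbb EZ)^2}\le\frac{\sigma_Z}{\sqrt{1-\eta}}+\gamma.$$

Substituting *Equation 4* gives the oracle terms of *Equation 2*. The excess is at most

$$\gamma+2\sigma_Z\sqrt{3/W}=\mathcal O\big((1+\sigma_w)\,W^{-1/2+\epsilon/2}\log^{3/2}W\big),$$

uniformly in $\sigma_w$. Each term of *Equation 2* containing one of $C_1,\dots,C_4$ is at least a positive constant times $(1+\sigma_w)W^{-1/2+\epsilon}$. After enlarging $W_0$, *Equation 2* therefore holds with $\tau=0$. This proves (a).

### Bounding the remainder for short windows

For $\sigma_w\le1$, part (a) leaves only the finitely many admissible $W<W_0$. To prove (b), it suffices to find, for each such $W$ and all small $\sigma_w$, an event of probability at least $1-\eta$ on which the maximum is attained and $\hat\theta$ is bounded independently of $\sigma_w$. The left-hand sides of *Equation 2* are then at most some constant $c$, and $C=cW_0$ works.

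Fix such a $W$. Let $\mathscr E$ be the event that $\|x\|_\infty\le B$ and that every neuron has both a spike and a silent frame in every window. The third condition in *Equation 1* gives $We^{-B}/2\ge32q\sqrt W\ge q\log W$. By *Equation 5* and the first condition,

$$\mathbb P(\mathscr E^c)\le2DW^{-q}+2D\exp(-We^{-B}/2)\le4DW^{-q}\le\eta/2.$$

On $\mathscr E$, the spike pattern $n$ satisfies $\mathbb P(n|x')\le e^{-\|x'\|_\infty}$, because $\phi(a)(1-\phi(a))\le e^{-|a|}$. There are finitely many patterns, and each has $\mathbb P(n|\theta)>0$. So there is a constant $R$ such that, on $\mathscr E$, $\mathbb P(n|x')\le\mathbb P(n|\theta)/8$ whenever $\|x'-x\|>R$.

Write $w=\sigma_wg$ with $g$ standard Gaussian. Distinct patterns have distinct calcium traces, so

$$\zeta:=\max_{n'\ne n}\frac{p(y|n')}{p(y|n)}\to0\qquad\text{almost surely as }\sigma_w\to0.$$

Hence $\mathscr A_W:=\mathscr E\cap\{\zeta\le\mathbb P(n|\theta)/8\}$ has probability at least $1-\eta$ for all $\sigma_w$ up to some $\sigma_0\in(0,1]$. On this event, $\|x'-x\|>R$ implies

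$$p(y|x')\le p(y|n)\big(\mathbb P(n|x')+\zeta\big)\le\tfrac14\,p(y|n)\,\mathbb P(n|\theta)\le\tfrac14\,p(y|\theta).$$

Lemma 2, together with $\|x\|_\infty\le B$, shows that the maximum is attained and bounds $\hat\theta$ independently of $\sigma_w$. Taking the smallest of the finitely many values of $\sigma_0$ proves (b).

Finally, for a fixed $\sigma_w>\sigma_0$, part (a) again covers all but finitely many $W$. For each remaining $W$, take $\mathscr A_W:=\{|\hat\theta|\le R'\}$, with $R'$ large enough that this event has probability at least $1-\eta$. The left-hand sides of *Equation 2* are then finite, so a finite $C$ covers all these values of $W$. This completes the proof of Theorem 1. ∎
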